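# The Least-Squares Landscape of Discrete Naive Bayes Models with Two Hidden Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Naive Bayes models with a hidden class are fitted in practice by local search on a non-convex criterion. We study the squared error, with arbitrary product weights, on the cone spanned by the discrete two-class model, that is, on the tensors of nonnegative rank at most two. We prove that, if the target lies in this cone, every stationary point of the parameters, in the interior or on the boundary, either reproduces the target or makes all the variables independent. Nothing is assumed about the number of variables, their cardinalities, or the weights and separation of the classes. Hence the target is the only local minimum on the cone. Alternating nonnegative least squares, completed by a simple step that leaves the independence model, converges to it from every starting point. For large samples from a two-class distribution with positive parameters and at least three informative variables, the same algorithm finds the global least-squares estimate. The result on stationary points fails for three classes.

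## 1 Introduction

The discrete Naive Bayes model with $s$ hidden classes is the set $NB_s$ of mixtures of $s$ product distributions. For $s=2$ this set is well understood. In [Auvray *et al.*, 2006], its parametrization is inverted and the parameters are eliminated, which gives a description by polynomial equations and inequalities. In [Allman *et al.*, 2015], it is characterized by supermodularity and rank conditions.

To test the model, or to compare it with another one, we need its closest point to the data. The inversion formulas are exact only on the model itself, so this point is sought by local search. The usual choices are the EM algorithm and nonnegative least-squares factorization of the contingency table (see [Shashua and Hazan, 2005]). Neither criterion is convex. Moreover, the inequalities of the model create a boundary on which an algorithm can stop (see [Kubjas *et al.*, 2015] and [Allman *et al.*, 2019]). A basic question is whether the search can be trapped when the data do come from the model.

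For least-squares tensor decomposition, the guarantees known to us are local (see [Uschmajew, 2012] and [Hu *et al.*, 2025]), or assume orthogonal or incoherent components (see [Ge *et al.*, 2015] and [Sanjabi *et al.*, 2019]). Such assumptions exclude strongly overlapping classes. For EM, [Daskalakis *et al.*, 2018] prove convergence in special two-class models, and [Zhang *et al.*, 2019] analyse the region where one class has vanishing weight. The closest result in spirit is Gaussian: [Dagan *et al.*, 2022] show that the population likelihood of a Gaussian latent tree has a single non-trivial stationary point.

In this paper, we answer the question for least squares and two classes. If the target lies in the cone spanned by $NB_2$, then every stationary point of the fit over this cone is exact or is a product table (theorem 4.1). The classes may overlap arbitrarily, and both the true and the fitted parameters may have zeros. We do not prove the corresponding statement for the likelihood.

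Section 2 states the problem. Section 3 compares the fitted classes with the true ones, one variable at a time. In section 4, we prove the theorem by combining a maximum principle with a third-order inequality. Section 5 gives the consequences for algorithms and samples, and a counterexample with three classes. We conclude in section 6. Three lemmas are proved in the appendix.

## 2 Fitting by least squares

Let $X$ be a set of $n$ variables, let $v(i)$ be the finite set of values of $i\in X$, and let $\Omega=\times_{i\in X}v(i)$. A *table* is a real function on $\Omega$. Given a family $a$ of vectors $a_i\in\mathbb R^{v(i)}$ and $S\subseteq X$, write $a_S=\otimes_{i\in S}a_i$. Let $C_s$ be the set of sums of $s$ tables $a_X$ with nonnegative factors. It is the closed cone spanned by $NB_s$, and $C_1$ corresponds to mutual independence.

Given a target $p$ and positive weight vectors $m_i$, we minimize

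$$L_p(q)=\sum_{\omega\in\Omega}\frac{(p(\omega)-q(\omega))^2}{\prod_{i\in X}m_i(\omega_i)} \tag{1}$$

over the tables $q=a_X+b_X\in C_2$. The total mass of $q$ is free. Dividing all tables by $\otimes_i\sqrt{m_i}$ preserves each $C_s$. We therefore assume from now on that $L_p(q)=\|p-q\|^2$ for the standard inner product.

Write $\bar\imath=X\setminus\{i\}$, and define $e_i,f_i\in\mathbb R^{v(i)}$ by

$$\langle e_i,t\rangle=\langle q-p,\;t\otimes a_{\bar\imath}\rangle,\qquad \langle f_i,t\rangle=\langle q-p,\;t\otimes b_{\bar\imath}\rangle \tag{2}$$

for all $t\in\mathbb R^{v(i)}$. These vectors are half the gradients of $L_p$ with respect to $a_i$ and $b_i$. Nonnegative parameters $(a,b)$ are *stationary* if they satisfy the Karush-Kuhn-Tucker conditions

$$e_i\ge0,\qquad f_i\ge0,\qquad \langle e_i,a_i\rangle=\langle f_i,b_i\rangle=0 \tag{3}$$

for every $i$. The loss is convex in each pair $(a_i,b_i)$. Hence, equation (3) says that each pair is optimal when the other pairs are fixed.

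### 2.1 Illustration

Let $t_X$ be a best approximation of $p$ in $C_1$. If we split it as $a_X=b_X=t_X/2$, then equation (3) holds. So there are always stationary points with $q\in C_1$, and the most we can hope for is that all the others are exact.

### 2.2 About the notations

We write $i$ for $\{i\}$. For two families $h$ and $k$, we let $\langle h,k\rangle_S=\prod_{i\in S}\langle h_i,k_i\rangle$. The set function

$$E(S)=\langle p-q,\;a_S\otimes b_{X\setminus S}\rangle \tag{4}$$

will be used throughout. At a stationary point, it satisfies

$$E(\emptyset)=E(X)=0,\qquad E(i)=-\langle f_i,a_i\rangle\le0,\qquad E(\bar\imath)=-\langle e_i,b_i\rangle\le0. \tag{5}$$

If $p\ge0$ and $a_i(z)=b_i(z)=0$ for some value $z$, then equations (2) and (3) give $e_i(z)=f_i(z)=0$. It follows that

$$E(i)=0\iff f_i=0,\qquad\qquad E(\bar\imath)=0\iff e_i=0. \tag{6}$$

### 2.3 Updating one variable

Suppose that $q\notin C_1$. Then no factor is zero, and $a_{\bar\imath}$ and $b_{\bar\imath}$ are linearly independent for every $i$. When we study a fixed variable $i$, we rescale the factors so that $\|a_{\bar\imath}\|=\|b_{\bar\imath}\|=1$, and we let $c=\langle a,b\rangle_{\bar\imath}\in[0,1)$.

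For $z\in v(i)$, let $\alpha,\beta\ge0$ be the inner products of the slice $p(z,\cdot)$ with $a_{\bar\imath}$ and $b_{\bar\imath}$. The optimal pair is unique and is given by

$$(a_i(z),b_i(z))=\begin{cases}(\alpha,0)&\text{if }\beta\le c\alpha,\\ (0,\beta)&\text{if }\alpha\le c\beta,\\ (\alpha-c\beta,\;\beta-c\alpha)/(1-c^2)&\text{otherwise.}\end{cases} \tag{7}$$

The slope $b_i(z)/a_i(z)$ is a nondecreasing function of $\beta/\alpha\in[0,\infty]$. This function takes each value other than $0$ and $\infty$ only once.

## 3 Comparison of the fitted and the true classes

In this section, $p=a^*_X+b^*_X$ has nonnegative factors, $(a,b)$ is stationary and $q\notin C_1$.

Suppose that $p=t\otimes p'$ for some variable $i$ and some nonnegative unit vector $t\in\mathbb R^{v(i)}$. By equation (7), $a_i$ and $b_i$ are multiples of $t$. Hence $q=t\otimes q'$, where $q'\notin C_1$ has parameters that are stationary for $p'$, and we can remove the variable $i$. We assume that all such variables have been removed. Then $a_i^*$ and $b_i^*$ are linearly independent for every $i$, and $n\ge2$ because $q\notin C_1$.

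### 3.1 Orientation

For nonempty $S$, let

$$D(S)=\langle a^*,a\rangle_S\langle b^*,b\rangle_S-\langle a^*,b\rangle_S\langle b^*,a\rangle_S. \tag{8}$$

**Lemma 3.1** *After exchanging $a^*$ and $b^*$ if necessary, $D(S)>0$ for every nonempty $S$.*

*Proof.* By the Cauchy-Binet formula,

$$D(i)=\sum_{\{z,z'\}\subseteq v(i)}\begin{vmatrix}a_i^*(z)&b_i^*(z)\\a_i^*(z')&b_i^*(z')\end{vmatrix}\,\begin{vmatrix}a_i(z)&b_i(z)\\a_i(z')&b_i(z')\end{vmatrix}. \tag{9}$$

In equation (7), $(\alpha,\beta)$ is the image of $(a_i^*(z),b_i^*(z))$ under a nonnegative matrix with determinant $D(\bar\imath)$. If $D(\bar\imath)=0$, all these images are proportional. Hence $a_i$ and $b_i$ are proportional, and $D(i)=0$.

If $D(\bar\imath)>0$, then $\beta/\alpha$ increases strictly with the true slope $b_i^*(z)/a_i^*(z)$. So every term of equation (9) is nonnegative. Suppose that they all vanish. There are at least two distinct true slopes, so all the fitted slopes are equal, and their common value is $0$ or $\infty$. This gives $b_i=0$ or $a_i=0$, which is excluded. Hence $D(i)>0$. In the same way, $D(\bar\imath)<0$ implies $D(i)<0$.

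Both terms of equation (8) are nonnegative and multiplicative over disjoint sets. Therefore, for every $i$, the common sign of $D(i)$ and $D(\bar\imath)$ is the sign of $D(X)$. It is not zero, since otherwise $q\in C_1$. We may take it positive, and the lemma follows by multiplicativity. ■

We keep this labelling. In particular, $\langle a^*,a\rangle_S>0$ and $\langle b^*,b\rangle_S>0$, and $a_i$ and $b_i$ are linearly independent. The simultaneous exchange of $(a,a^*)$ with $(b,b^*)$ preserves $D$. We call it *the symmetry*.

**Lemma 3.2** *We have $q=p$ in each of the following cases.*

1. *For some $i$, $a_{\bar\imath}$ is proportional to $a^*_{\bar\imath}$ and $b_{\bar\imath}$ is proportional to $b^*_{\bar\imath}$.*
2. *$X=\{i,j\}$ and $E(i)=E(j)=0$.*

*Proof.* In the first case, some choice of $(a_i,b_i)$ has zero loss, and the current choice is optimal.

In the second case, equation (6) gives $e_i=f_i=e_j=f_j=0$. From $e_j=f_j=0$, the vectors $a_j$ and $b_j$ lie in the plane spanned by $a_j^*$ and $b_j^*$, and hence they span it. Every slice $(q-p)(z,\cdot)$ with $z\in v(i)$ lies in this plane. It is also orthogonal to the plane, because $e_i=f_i=0$. ■

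### 3.2 Positions

In the rest of section 3, we suppose that $\langle a,b\rangle_X>0$. For $h\in\{a^*,b^*,a,b\}$, define the *position*

$$\sigma_h(S)=\frac{\langle h,a\rangle_S}{\langle h,b\rangle_S}=\prod_{i\in S}\sigma_h(i). \tag{10}$$

The positions are positive and finite, except that $\sigma_{a^*}$ may be infinite and $\sigma_{b^*}$ may be zero. For nonempty $S$, lemma 3.1 and the Cauchy-Schwarz inequality give

$$\sigma_{b^*}(S)<\sigma_{a^*}(S),\qquad\sigma_b(S)<\sigma_a(S). \tag{11}$$

Let us fix $i$ and relate the positions on $i$ to those on $\bar\imath$. We use the scaling of section 2.3, so that $0<c<1$. The orthogonal projections of $a^*_{\bar\imath}$ and $b^*_{\bar\imath}$ on the plane spanned by $a_{\bar\imath}$ and $b_{\bar\imath}$ are positive multiples of

$$a_{\bar\imath}-u\,b_{\bar\imath}\qquad\text{and}\qquad b_{\bar\imath}-u'a_{\bar\imath} \tag{12}$$

for some real numbers $u$ and $u'$. Indeed, suppose that the coefficient of $a_{\bar\imath}$ in the first projection is not positive. Since $D(\bar\imath)>0$, every slice then has $\alpha\le c\beta$, and $a_i=0$, which is excluded. The second projection is treated in the same way.

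From equation (12), we obtain

$$\sigma_{a^*}(\bar\imath)=\frac{1-uc}{c-u},\qquad\sigma_a(\bar\imath)=\frac1c,\qquad\sigma_b(\bar\imath)=c,\qquad\sigma_{b^*}(\bar\imath)=\frac{c-u'}{1-u'c}. \tag{13}$$

Nonnegativity of the inner products gives $u,u'\le c$, and $D(\bar\imath)>0$ gives $uu'<1$. Note that $u$ has the sign of $\sigma_{a^*}(\bar\imath)-\sigma_a(\bar\imath)$, and $u'$ has the sign of $\sigma_b(\bar\imath)-\sigma_{b^*}(\bar\imath)$.

Let $\tilde e=e_i/(1-c^2)$ and $\tilde f=f_i/(1-c^2)$. By equation (2), the projections of the slices of $p$ have the coordinates $a_i-\tilde e+c\tilde f$ and $b_i-\tilde f+c\tilde e$ in the basis $(a_{\bar\imath},b_{\bar\imath})$. We compare this with equation (12) and solve for $a_i^*$ and $b_i^*$. Up to positive factors, which do not affect the positions and which we omit,

$$a_i^*=a_i+u'b_i+(c-u')\tilde f-(1-u'c)\tilde e, \tag{14}$$

$$b_i^*=b_i+u\,a_i+(c-u)\tilde e-(1-uc)\tilde f. \tag{15}$$

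Let $P=\|a_i\|^2$, $Q=\|b_i\|^2$, $R=\langle a_i,b_i\rangle>0$ and $\Delta=PQ-R^2>0$. The effect of the boundary is measured by $x=\langle\tilde e,b_i\rangle\ge0$ and $y=\langle\tilde f,a_i\rangle\ge0$, which are positive multiples of $-E(\bar\imath)$ and $-E(i)$. We have

$$\sigma_{a^*}(i)=\frac{P+u'R+(c-u')y}{R+u'Q-(1-u'c)x},\qquad\sigma_{b^*}(i)=\frac{R+uP-(1-uc)y}{Q+uR+(c-u)x}. \tag{16}$$

Since $\sigma_a(i)=P/R$, the difference $\sigma_{a^*}(i)-\sigma_a(i)$ has the sign of

$$T=-u'\Delta+(1-u'c)Px+(c-u')Ry. \tag{17}$$

The symmetry exchanges $u$ with $u'$, $x$ with $y$, and $P$ with $Q$. It turns $T$ into a quantity $T'$ with the sign of $\sigma_b(i)-\sigma_{b^*}(i)$.

**Lemma 3.3** *The following statements hold, as do their images under the symmetry.*

1. *If $u'\le0$, then $x=0$ and $T\ge-u'\Delta\ge0$.*
2. *If $u'\ge0$, then $(1-u'c)Px\le u'\Delta$ and $T\le(c-u')Ry$.*

*Proof.* The vector $\tilde e$ vanishes where $a_i>0$. If $a_i(z)=0$, then $\tilde f(z)=0$, whether $b_i(z)$ is positive or zero. For such $z$, equation (14) and $a_i^*\ge0$ give

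$$(1-u'c)\,\tilde e(z)\le u'\,b_i(z). \tag{18}$$

If $u'\le0$, this forces $\tilde e=0$, and the first statement follows.

By the Cauchy-Schwarz inequality, the sum of $b_i(z)^2$ over the support of $a_i$ is at least $R^2/P$. The sum over the other values is thus at most $\Delta/P$. Multiplying equation (18) by $b_i(z)$ and summing proves the second statement. ■

### 3.3 Relative displacements

Suppose in addition that all the positions are positive and finite. Let $\ell_h(S)=\frac12\log\sigma_h(S)$, which is additive in $S$, and let $[h,k]_S=\sinh(\ell_h(S)-\ell_k(S))$. For nonempty $S$, define

$$U(S)=\frac{[a^*,a]_S}{[a^*,b^*]_S},\qquad V(S)=\frac{[b^*,b]_S}{[a,b]_S}. \tag{19}$$

The denominators are positive by equation (11). Let also $\gamma_h=(\langle h,a\rangle_X\langle h,b\rangle_X)^{1/2}$ and $\kappa=\gamma_{b^*}/\gamma_a$. The next two lemmas are proved in the appendix.

**Lemma 3.4** *For every variable $i$, the following statements hold.*

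1. *$U(i)<1$ and $V(i)<1$.*
2. *$\kappa V(i)\le U(\bar\imath)$.*
3. *If $x=y=0$, then $U(i)=\kappa V(\bar\imath)$.*
4. *If $u'\ge0$ and $U(i)>0$, then $U(i)<U(\bar\imath)$.*

**Lemma 3.5** *Let $0<m<1$ and $S\ne\emptyset$. If $U(i)\le m$ for all $i\in S$, then $U(S)\le m$, with strict inequality if $|S|\ge2$. The same holds for $V$.*

## 4 The stationary points

**Theorem 4.1** *Let $p\in C_2$, and let $(a,b)$ be nonnegative parameters that are stationary for $L_p$. Then $q=a_X+b_X$ satisfies $q=p$ or $q\in C_1$.*

Suppose that $q\notin C_1$, so that section 3 applies, and let us show that $q=p$. We first treat orthogonal fitted classes. In the remaining case, we show that the true classes are displaced in the same direction for all the variables, and then that the displacement is zero.

### 4.1 Orthogonal fitted classes

Suppose that $\langle a,b\rangle_i=0$ for some $i$. For every $j\ne i$, we have $\langle a,b\rangle_{\bar\jmath}=0$. Equation (7) then gives $e_j=f_j=0$ and

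$$\|a_{\bar\jmath}\|^2\,a_j=\langle a^*,a\rangle_{\bar\jmath}\,a_j^*+\langle b^*,a\rangle_{\bar\jmath}\,b_j^*. \tag{20}$$

If $n=2$, we conclude by lemma 3.2. Let $n\ge3$, and suppose that $\langle b^*,a\rangle_X>0$. For $h\in\{a^*,b^*,a\}$, let $\pi_h=\langle h,a\rangle_X/\langle a,a\rangle_X>0$ and $r_h(j)=\langle h,b\rangle_j/\langle h,a\rangle_j$. The relations $E(X)=0$ and $E(\bar\jmath)=0$ read

$$\pi_{a^*}+\pi_{b^*}=1,\qquad\pi_{a^*}r_{a^*}(j)+\pi_{b^*}r_{b^*}(j)=r_a(j)\quad(j\ne i). \tag{21}$$

By lemma 3.1, $r_{b^*}(j)>r_{a^*}(j)\ge0$. Since $|\bar\imath|\ge2$, Chebyshev's inequality for similarly ordered quantities yields

$$\pi_{a^*}\prod_{j\ne i}r_{a^*}(j)+\pi_{b^*}\prod_{j\ne i}r_{b^*}(j)>\prod_{j\ne i}r_a(j). \tag{22}$$

This says that $E(i)>0$, contrary to equation (5).

Hence $\langle b^*,a\rangle_k=0$ for some variable $k$. The coefficient of $b_j^*$ in equation (20) is then zero. This is clear for $j\ne k$, and for $j=k$ it follows by taking the inner product with $b_k^*$. So $a_{\bar\imath}$ is proportional to $a^*_{\bar\imath}$. By the symmetry, $b_{\bar\imath}$ is proportional to $b^*_{\bar\imath}$, and lemma 3.2 gives $q=p$.

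### 4.2 A common direction

Suppose now that $\langle a,b\rangle_X>0$. Let us show that either $q=p$ or, after applying the symmetry if necessary,

$$\sigma_{a^*}(i)\le\sigma_a(i)\qquad\text{for all }i\in X. \tag{23}$$

First, suppose that some position is zero or infinite. By the symmetry, we may assume that $\langle b^*,a\rangle_i=0$ for some $i$. Every variable $j\ne i$ then has $u'=c$ by equation (13), and hence $T\le0$ by lemma 3.3. So equation (23) holds on $\bar\imath$, and the variable $i$ has $u\le0$ and $y=0$. Choose $z$ with $b_i^*(z)>0$. Then $a_i(z)=0$, and $b_i(z)>0$ since otherwise the right-hand side of equation (15) would vanish at $z$. Equation (18) gives $u'\ge0$, and lemma 3.3 gives $T\le0$ for $i$ too.

Next, suppose that all the positions are positive and finite. A variable with $u>0>u'$ has $T>0$ by lemma 3.3, so its existence implies $\sigma_{a^*}(X)>\sigma_a(X)$. A variable with $u<0<u'$ has $y=0$ and $T\le0$, so its existence implies $\sigma_{a^*}(X)<\sigma_a(X)$. These two kinds of variables cannot both occur, and the symmetry exchanges them. We may thus assume that no variable has $u>0>u'$.

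Suppose that equation (23) fails. Then $m=\max_jU(j)$ lies in $(0,1)$, and lemmas 3.4 and 3.5 give

$$\kappa V(j)\le U(\bar\jmath)\le m\qquad\text{for all }j\in X. \tag{24}$$

Let $i$ be a variable with $U(i)=m$. If it had $u'\ge0$, lemma 3.4 would give $m<U(\bar\imath)$, contrary to equation (24). So $u'<0$, and therefore $u\le0$. By lemma 3.3, $x=y=0$. If $n=2$, lemma 3.2 gives $q=p$.

If $n\ge3$, we use $m=\kappa V(\bar\imath)$. It shows that $m'=\max_jV(j)$ is positive, and $m'<1$ by lemma 3.4. The strict inequality of lemma 3.5 and equation (24) give

$$m=\kappa V(\bar\imath)<\kappa m'\le m, \tag{25}$$

a contradiction.

### 4.3 The displacement is zero

Suppose that equation (23) holds. Every variable then has $u\le0$, so that $y=0$ and $T'\ge0$ by lemma 3.3. In other words,

$$E(i)=0,\qquad\sigma_{b^*}(i)\le\sigma_b(i)\qquad\text{for all }i\in X. \tag{26}$$

If $n=2$, lemma 3.2 applies. For $n\ge3$ and a set function $F$, consider

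$$H(F)=\sum_{i\in X}\big(F(\bar\imath)-F(i)\big)-(n-2)\big(F(X)-F(\emptyset)\big). \tag{27}$$

The following lemma is an inequality of Hornich-Hlawka type (see [Ressel, 2015]). A direct proof is given in the appendix.

**Lemma 4.2** *Let $n\ge3$. If $F(S)=t_0+\sum_{i\in S}t_i$, then $H(F)=0$. If $F(S)=\prod_{i\in S}t_i$, then $H(F)\le0$ when all $t_i\ge1$, and $H(F)\ge0$ when all $t_i\in[0,1]$. Both inequalities are strict if at least three of the $t_i$ differ from $1$.*

Let $w_h=\langle h,b\rangle_X$. These four numbers are positive, because $\sigma_{a^*}$ is finite. Let also

$$\zeta_S=\frac{\sigma_a(S)}{\sigma_{a^*}(S)}\in[1,\infty),\qquad\xi_S=\frac{\sigma_{b^*}(S)}{\sigma_b(S)}\in[0,1]. \tag{28}$$

Both are multiplicative in $S$, and equation (4) becomes

$$E(S)=\sigma_{a^*}(S)\,(w_{a^*}-w_a\zeta_S)-\sigma_b(S)\,(w_b-w_{b^*}\xi_S). \tag{29}$$

Since $E(\emptyset)=0$, we can set $\delta=w_{a^*}-w_a=w_b-w_{b^*}$. The relation $E(i)=0$ then reads

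$$\delta\,\big(\sigma_{a^*}(i)-\sigma_b(i)\big)=w_a\sigma_{a^*}(i)(\zeta_i-1)+w_{b^*}\sigma_b(i)(1-\xi_i). \tag{30}$$

Moreover, $E(\emptyset)=E(i)=0$ says that a weighted mean of $\sigma_{a^*}(i)$ and $\sigma_{b^*}(i)$ equals a weighted mean of $\sigma_a(i)$ and $\sigma_b(i)$. By equation (11), $\sigma_{a^*}(i)>\sigma_b(i)$. Hence $\delta\ge0$.

If $\delta=0$, then $\zeta_i=\xi_i=1$ for all $i$. Every variable has $u=u'=0$, and thus $e_i=f_i=0$. By equations (14) and (15), the fitted factors are proportional to the true ones, and lemma 3.2 gives $q=p$.

It remains to exclude $\delta>0$. In that case, equation (30) shows that the sets $I=\{i:\xi_i<1\}$ and $J=\{i:\zeta_i>1\}$ cover $X$. In equation (29), we have $w_b-w_{b^*}\xi_S\ge\delta>0$. Since $E(X)=0$, we also have $w_{a^*}-w_a\zeta_S\ge w_{a^*}-w_a\zeta_X>0$. So $E(S)$ is a difference of two positive terms. Let $\Theta(S)$ be the logarithm of their ratio, which has the sign of $E(S)$. Expanding the logarithms, we get the convergent series

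$$\Theta(S)=\log\frac{w_{a^*}\sigma_{a^*}(S)}{w_b\,\sigma_b(S)}-\sum_{k\ge1}\frac1k\Big(\frac{w_a}{w_{a^*}}\Big)^k\zeta_S^k+\sum_{k\ge1}\frac1k\Big(\frac{w_{b^*}}{w_b}\Big)^k\xi_S^k. \tag{31}$$

By lemma 4.2, $H(\Theta)\ge0$, with strict inequality if $|I|\ge3$ or $|J|\ge3$. On the other hand, equations (5) and (26) give $H(\Theta)=\sum_i\Theta(\bar\imath)$, a sum of nonpositive terms. We deduce that $|I|\le2$, that $|J|\le2$, and that $\Theta(\bar\imath)=0$ for all $i$.

In particular, $\Theta(i)+\Theta(\bar\imath)-\Theta(X)-\Theta(\emptyset)=0$. By equation (31), this means that

$$\sum_{k\ge1}\frac1k\Big(\frac{w_a}{w_{a^*}}\Big)^k(\zeta_i^k-1)(\zeta_{\bar\imath}^k-1)=\sum_{k\ge1}\frac1k\Big(\frac{w_{b^*}}{w_b}\Big)^k(1-\xi_i^k)(1-\xi_{\bar\imath}^k). \tag{32}$$

Since $I\cup J=X$ and $n\ge3$, one of the two sets has two elements and contains a variable $i$ that is not in the other set. For this variable, one side of equation (32) is positive and the other is zero. This contradiction completes the proof of theorem 4.1. ■

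## 5 Consequences

### 5.1 Local minima

**Corollary 5.1** *If $p\in C_2$, then $p$ is the only local minimum of $L_p$ on $C_2$.*

*Proof.* Any parameters of a local minimum $q$ are stationary. If $q\ne p$, then $q\in C_1$ by theorem 4.1. Since $\langle p-q,q\rangle=0$, we have $\langle p-q,p\rangle=\|p-q\|^2>0$, so $p(\omega)>q(\omega)$ for some $\omega$. Adding a small mass to $q$ at $\omega$ keeps it in $C_2$ and lowers the loss. ■

### 5.2 A globally convergent algorithm

Let $d$ be any nonnegative table. For $q\in C_2$, let $q^\circ\in C_1$ be the table with the same total mass and the same one-variable margins. Let $\rho(q)\in C_2$ be obtained by adding $\max(d(\omega)-q^\circ(\omega),0)$ to $q^\circ$, at one cell $\omega$ where this amount is largest. Note that $L_d(\rho(q))$ is continuous in $(d,q)$.

Given parameters for $q_k$, the algorithm forms two candidates and takes as $q_{k+1}$ one with the smaller loss.

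1. The first is the result of a *sweep*, which replaces each pair $(a_i,b_i)$ in turn, in a fixed order, by a nonnegative minimizer of $L_d$.
2. The second is $\rho(q_k)$, whose two classes are $q_k^\circ$ and the added mass.

The sweep is the usual step of alternating nonnegative least squares. The second candidate serves to leave $C_1$.

We call $p\in NB_2$ *regular* if it has positive factors $a_i^*$ and $b_i^*$ that are linearly independent for at least three variables.

**Theorem 5.2** *The following statements hold for all nonnegative starting parameters.*

1. *If $d\in C_2$, then $q_k$ converges to $d$.*
2. *Every regular $p$ has a neighbourhood such that, for each $d$ in it, $L_d$ has a unique minimizer on $C_2$ and $q_k$ converges to this minimizer.*

In particular, let $d$ be the empirical distribution of independent observations from a regular $p$. Almost surely, for all large enough sample sizes, the algorithm finds the global least-squares estimate from every starting point.

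*Proof.* Say that $q\in C_2$ is *settled* for $d$ if

$$\langle d-q,q\rangle=0,\qquad L_d(\rho(q))\ge L_d(q), \tag{33}$$

and if, in addition, $q$ lies in $C_1$ or has stationary parameters. By nonnegativity, $\|a_X\|$ and $\|b_X\|$ are at most $\|q\|$. So a bounded sequence in $C_2$ has bounded parameters after rescaling. Since $C_1$ and the conditions (3) are closed, the set of pairs $(d,q)$ with $q$ settled for $d$ is closed.

The losses $L_d(q_k)$ are nonincreasing, so the sequence $(q_k)$ is bounded. Let us show that every limit point $q$ is settled. A sweep does at least as well as any nonnegative multiple of $q_k$. Hence $L_d(q)\le L_d(\lambda q)$ for all $\lambda\ge0$, which gives the first condition in (33). The second follows from $L_d(q_{k+1})\le L_d(\rho(q_k))$.

Suppose that $q\notin C_1$, and take a subsequence along which the rescaled parameters converge to parameters of $q$. Near this limit, each update is unique and continuous by equation (7). If the limit were not stationary, consider the first pair in the sweep that is not optimal there. The earlier updates would tend to leave the parameters unchanged, and this one would lower the loss by an amount bounded away from zero. This is impossible, so $q$ is settled.

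If $d\in C_2$, the only settled point is $d$. For $q\notin C_1$, this is theorem 4.1. For $q\in C_1$, we have $q^\circ=q$, so equation (33) gives $d\le q$ and then $\|d-q\|^2=\langle d-q,d\rangle\le0$. The first statement follows.

Now let $p$ be regular. By [Auvray *et al.*, 2006, section 3.3], its normalized parameters are unique up to the exchange of the classes. They are given there by rational formulas and the two distinct roots of a quadratic, and hence by functions that are smooth near $p$. As the normalized parameter space is compact, $C_2$ is a smooth manifold near $p$, parametrized diffeomorphically by positive normalized parameters and the total mass.

Let $d$ tend to $p$. The points settled for $d$ satisfy $\|q\|\le\|d\|$ by equation (33). By closedness, they all tend to $p$. For $d$ close enough to $p$, each of them therefore has positive stationary parameters, and $d-q$ is normal to the manifold at $q$. The same holds for every global minimizer of $L_d$. By the tubular neighbourhood theorem, there is only one such point near $p$. ■

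### 5.3 Three classes

With three classes, one might expect every stationary point to be exact or to lie in $C_2$. This is false, even with two variables. The reason is that nonnegative factorizations of rank three can form a disconnected set (see [Mond *et al.*, 2003]). For $\varepsilon\ge0$, let

$$p_\varepsilon=\begin{pmatrix}0&1&1&0\\1&0&1&1+\varepsilon\\1&1&0&1\end{pmatrix}. \tag{34}$$

This table has three rows, so it lies in $C_3$. Let $M$ consist of its first three columns. We fit $AB$, where $A$ is $3\times3$ with column sums $2$, $B$ is $3\times4$, and both are nonnegative. Let $N$ be a small compact neighbourhood of $(M,M^{-1}p_0)$ in this parameter space.

Suppose that $AB=p_\varepsilon$ with $(A,B)\in N$. The off-diagonal entries of $A$ are positive. The zero diagonal of $M$ thus forces the first three columns of $B$ to form a diagonal matrix, and so $A=M$. The last column of $B$ is then $(1+\varepsilon/2,\,-\varepsilon/2,\,\varepsilon/2)$. Hence $N$ contains one exact factorization for $\varepsilon=0$, and none for $\varepsilon>0$.

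As $\varepsilon$ tends to $0$, the minimizers of the loss on $N$ tend to $(M,M^{-1}p_0)$. For small $\varepsilon>0$, they are therefore local minima in the parameter space, with positive loss and with $AB$ of rank three.

## 6 Conclusion

We showed that, for a target in the two-class cone, least squares has no inexact stationary point outside the independence model, even on the boundary of the parameter space. This gave an alternating algorithm that converges from every starting point, without any separation between the classes. For large samples from a regular two-class distribution, it computes the least-squares distance from the data to the cone, which is a natural goodness-of-fit statistic.

Several questions remain. The most important is whether theorem 4.1 holds for the likelihood. Our proof needs inner products that factor over the variables, and the weights $1/q$ of the likelihood equations do not factor. We also have no rate of convergence, and we have not treated the fit of a two-class target with more than two classes.

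## 7 Appendix

*Proof of lemma 3.4.* The relations $E(\emptyset)=0$ and $E(i)\le0$ say that a mean of $\sigma_{a^*}(i)$ and $\sigma_{b^*}(i)$, with positive weights, is at most a mean of $\sigma_a(i)$ and $\sigma_b(i)$. By equation (11), $\sigma_{b^*}(i)<\sigma_a(i)$. This is equivalent to each of $U(i)<1$ and $V(i)<1$.

Let $\epsilon_h=1$ for $h\in\{a^*,b^*\}$ and $\epsilon_h=-1$ for $h\in\{a,b\}$. We have $E(S)=\sum_h\epsilon_h\gamma_h\exp(\ell_h(S)-\ell_h(X\setminus S))$. By equation (5), for all real $\lambda$ and $\mu$,

$$\sum_h\epsilon_h\gamma_h\sinh(\ell_h(i)-\lambda)\sinh(\ell_h(\bar\imath)-\mu)=-\tfrac14\big(e^{\mu-\lambda}E(i)+e^{\lambda-\mu}E(\bar\imath)\big)\ge0. \tag{35}$$

With $\lambda=\ell_b(i)$ and $\mu=\ell_{a^*}(\bar\imath)$, two terms vanish and we obtain

$$\gamma_a\,[a,b]_i\,[a^*,a]_{\bar\imath}\ge\gamma_{b^*}\,[b^*,b]_i\,[a^*,b^*]_{\bar\imath}, \tag{36}$$

which is the second statement. With $\lambda=\ell_{a^*}(i)$ and $\mu=\ell_b(\bar\imath)$, we obtain equation (36) with $i$ and $\bar\imath$ exchanged. It is an equality if $x=y=0$, which is the third statement.

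Suppose now that $u'\ge0$ and $U(i)>0$. Then $T>0$, so lemma 3.3 gives $u'<c$ and $y>0$, and hence $u>0$. Let $\tau=(1-uc)y/(uP)>0$. By the symmetric form of lemma 3.3, $\tau\le\Delta/(PQ)$, that is, $R^2/P\le(1-\tau)Q$. Equation (16) then yields

$$\frac{\sigma_{b^*}(i)}{\sigma_a(i)}\le\frac{R^2/P+(1-\tau)uR}{Q+uR}\le1-\tau. \tag{37}$$

By lemma 3.3, the denominator of $\sigma_{a^*}(i)$ in equation (16) is at least $R$. Hence

$$\frac{\sigma_{a^*}(i)}{\sigma_a(i)}-1\le\frac{T}{PR}\le\frac{(c-u')y}{P}=\tau\,\frac{u(c-u')}{1-uc}. \tag{38}$$

For every nonempty $S$, equation (19) can be written

$$U(S)=\frac{\sigma_{a^*}(S)-\sigma_a(S)}{\sigma_{a^*}(S)-\sigma_{b^*}(S)}\sqrt{\frac{\sigma_{b^*}(S)}{\sigma_a(S)}}. \tag{39}$$

We use equations (37) and (38) for $S=i$, and equation (13) for $S=\bar\imath$. This gives

$$U(i)<\frac{u(c-u')}{1-uu'},\qquad U(\bar\imath)=\frac{u}{1-uu'}\sqrt{\frac{(c-u')(1-u'c)}{c}}. \tag{40}$$

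Since $(1-u'c)/c\ge c-u'$, the fourth statement follows. ■

*Proof of lemma 3.5.* For $t\ge0$, let $\varphi(t)=\operatorname{arsinh}(m\sinh t)$. We have

$$\varphi'(t)^2=\frac{m^2(1+\sinh^2t)}{1+m^2\sinh^2t}, \tag{41}$$

which is strictly increasing because $m<1$. So $\varphi$ is strictly convex, and $\varphi(0)=0$.

Both $U(S)$ and $V(S)$ have the form $\sinh(\sum_{i\in S}s_i)/\sinh(\sum_{i\in S}t_i)$ with all $t_i>0$. The hypothesis says that $s_i\le\varphi(t_i)$. Therefore

$$\sum_{i\in S}s_i\le\sum_{i\in S}\varphi(t_i)\le\varphi\Big(\sum_{i\in S}t_i\Big), \tag{42}$$

and the last inequality is strict if $|S|\ge2$. ■

*Proof of lemma 4.2.* The functional $H$ is linear and vanishes on constants. For nonempty $Y\subseteq X$, its value on the indicator of $\{S:Y\subseteq S\}$ is $0$ if $|Y|=1$, and $2-|Y|$ otherwise. This proves the first statement. Expanding $F(S)=\prod_{i\in S}(1+(t_i-1))$, we also get

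$$H(F)=-\sum_{|Y|\ge3}(|Y|-2)\prod_{i\in Y}(t_i-1), \tag{43}$$

which settles the case where all $t_i\ge1$.

The value of $H$ on the indicator of $\{S:S\cap Y=\emptyset\}$ is $0$ if $|Y|\le1$, and $|Y|-2$ otherwise. The function $F(S)=\prod_{i\in S}t_i$ is the combination of these indicators with coefficients $\prod_{i\in Y}(1-t_i)\prod_{i\notin Y}t_i$. Hence

$$H(F)=\sum_{|Y|\ge3}(|Y|-2)\prod_{i\in Y}(1-t_i)\prod_{i\notin Y}t_i. \tag{44}$$

If all $t_i\in[0,1]$, every term is nonnegative. If moreover $Y=\{i:t_i<1\}$ has at least three elements, its term is positive. ■

## References

[Allman *et al.*, 2015] Elizabeth S. Allman, John A. Rhodes, Bernd Sturmfels, and Piotr Zwiernik. Tensors of nonnegative rank two. *Linear Algebra and its Applications*, 473:37–53, 2015.

[Allman *et al.*, 2019] Elizabeth S. Allman, Hector Baños, Robin Evans, Serkan Hoşten, Kaie Kubjas, Daniel Lemke, John A. Rhodes, and Piotr Zwiernik. Maximum likelihood estimation of the latent class model through model boundary decomposition. *Journal of Algebraic Statistics*, 10(1):51–84, 2019.

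[Auvray *et al.*, 2006] Vincent Auvray, Pierre Geurts, and Louis Wehenkel. A semi-algebraic description of discrete naive Bayes models with two hidden classes. In *Ninth International Symposium on Artificial Intelligence and Mathematics*, 2006.

[Dagan *et al.*, 2022] Yuval Dagan, Constantinos Daskalakis, and Anthimos Vardis Kandiros. EM's convergence in Gaussian latent tree models. In *Conference on Learning Theory*, 2022.

[Daskalakis *et al.*, 2018] Constantinos Daskalakis, Christos Tzamos, and Manolis Zampetakis. Bootstrapping EM via Power EM and convergence in the naive Bayes model. In *International Conference on Artificial Intelligence and Statistics*, 2018.

[Ge *et al.*, 2015] Rong Ge, Furong Huang, Chi Jin, and Yang Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. In *Conference on Learning Theory*, 2015.

[Hu *et al.*, 2025] Nicholas Hu, Mark A. Iwen, Deanna Needell, and Rongrong Wang. Convergence of the alternating least squares algorithm for CP tensor decompositions. arXiv:2505.14037, 2025.

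[Kubjas *et al.*, 2015] Kaie Kubjas, Elina Robeva, and Bernd Sturmfels. Fixed points of the EM algorithm and nonnegative rank boundaries. *The Annals of Statistics*, 43(1):422–461, 2015.

[Mond *et al.*, 2003] David Mond, Jim Smith, and Duco van Straten. Stochastic factorizations, sandwiched simplices and the topology of the space of explanations. *Proceedings of the Royal Society A*, 459:2821–2845, 2003.

[Ressel, 2015] Paul Ressel. The Hornich-Hlawka inequality and Bernstein functions. *Journal of Mathematical Inequalities*, 9(3):883–888, 2015.

[Sanjabi *et al.*, 2019] Maziar Sanjabi, Sina Baharlouei, Meisam Razaviyayn, and Jason D. Lee. When does non-orthogonal tensor decomposition have no spurious local minima? arXiv:1911.09815, 2019.

[Shashua and Hazan, 2005] Amnon Shashua and Tamir Hazan. Non-negative tensor factorization with applications to statistics and computer vision. In *International Conference on Machine Learning*, 2005.

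[Uschmajew, 2012] André Uschmajew. Local convergence of the alternating least squares algorithm for canonical tensor approximation. *SIAM Journal on Matrix Analysis and Applications*, 33(2):639–652, 2012.

[Zhang *et al.*, 2019] Guojun Zhang, Pascal Poupart, and George Trimponias. Comparing EM with GD in mixture models of two components. In *Conference on Uncertainty in Artificial Intelligence*, 2019.
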